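\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\REF}{\mathsf{REF}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\title{Constraints that preserve exact refinement\\ under the perception-adjusted Luce model}
\author{Claude}
\date{Autonomous unpublished manuscript}

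\begin{document}
\maketitle

\begin{abstract}
\citet{bst} proved that an unconstrained firm facing the Perception-Adjusted Luce Model (PALM) gains nothing by offering products at reduced utility: the continuous refinement of its assortment problem is exact. We ask which constraints on the assortment preserve this property, and we give a complete answer for downward-closed constraints. The refinement is always exact if and only if every edge of the constraint polytope either changes a single perception level or exchanges products of one level for products of the next. Exchanges between distant levels become admissible when no interior level outweighs the outside option, and this threshold is sharp. In particular, the families that are exact for every division of the products into two levels are precisely the matroids. The same condition determines computational complexity. Optimizing over disjoint copies of a fixed constraint takes polynomial time if the constraint is exact, and is NP-hard otherwise. We obtain polynomial-time algorithms for a cardinality constraint with any fixed number of levels and for a matroid constraint with two levels, while matroid constraints are NP-hard with three. Finally, with two levels, the worst-case ratio of refined to traditional revenue over all constraints is exactly $17/16$.
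\end{abstract}

\section{Introduction}
A firm that decides which products to offer can rarely choose an arbitrary subset of its catalogue. Display slots are limited, categories have quotas, and some products exclude others. Under the Luce or multinomial logit (MNL) model, such restrictions are well understood. Expected revenue is a ratio of affine functions, so its maximum over the convex hull of the feasible assortments is attained at an assortment, whatever the constraint. Allowing products to be offered at a fraction of their utility therefore earns nothing extra, and the constrained problem reduces to linear optimization.

The \emph{perception-adjusted Luce model} (PALM) of \citet{est} extends the MNL by letting consumers examine the products level by level. It can describe the attraction effect and choice overload, and its revenue function is no longer a ratio of affine functions. Nevertheless, \citet{bst} showed that, in the absence of constraints, the \emph{refined} problem with fractional utilities has the same value as the traditional one. This settled the conjecture of \citet{fbv} that some optimal assortment is revenue-ordered within each level. They also pointed out that their optimality conditions may break down under cardinality or shelf-space constraints, and left the constrained problem open.

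In this paper we determine all downward-closed constraints under which the refinement stays exact. The answer can be read off the edges of the constraint polytope. Two kinds of edge are harmless: those that change only one level, and those that replace products of one level by products of a neighboring level. Any other edge yields an instance in which a fractional decision beats every feasible assortment. If the outside option has at least as much utility as each interior level, then the two levels of a replacement need not be neighbors, but no further edges become harmless. One consequence is a characterization of matroids, in the spirit of their characterization by the greedy algorithm \citep{edmonds}: they are the families that are exact under every two-level PALM.

The classification is also a complexity dichotomy. When a fixed rule is imposed on each of many disjoint groups of products, the assortment problem is polynomial-time solvable if the rule is exact and NP-hard if it is not. Table~\ref{tab:summary} lists what we obtain for the standard classes of constraints. We also show that the number of levels has to be fixed for these algorithms, and we bound the gain from refinement under constraints that are not exact.

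\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Constraint & $k=1$ (MNL) & $k=2$ & fixed $k\ge3$\\
\midrule
Cardinality & polynomial & polynomial & polynomial\\
Matroid, moderate instances & polynomial & polynomial & polynomial\\
Matroid & polynomial & polynomial & NP-hard\\
Totally unimodular packing & polynomial & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\caption{Assortment optimization under the PALM with $k$ levels. The MNL column was known. An instance is moderate if no interior level can outweigh the outside option.}
\label{tab:summary}
\end{table}

\subsection{Related literature}
We first discuss work on the PALM and on refinement, and then work on constrained assortments and the tools we borrow.

\paragraph{Related results: the PALM and refined assortments}
\citet{fbv} solved the unconstrained problem with two levels. Refined assortment optimization was introduced by \citet{bfg}, who showed that it brings no gain under the MNL and can bring large gains under mixtures of MNL models. The closest work to ours is \citet{bst}. Their theorem is the case of our classification in which the polytope is a cube. By passing to concave envelopes, it also extends to constraints that act on each level separately. What is new here is the treatment of constraints that link different levels, together with the converse. We follow their plan of combining first-order conditions with a second derivative, and our Lemmas~\ref{lem:first} and~\ref{lem:curv} build on their Lemmas~3.3 and~3.4. We know of no earlier exact polynomial-time algorithm for a constrained PALM with two or more levels.

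\paragraph{Related results: constrained assortment optimization}
Under the MNL, the problem can be solved efficiently with a cardinality constraint \citep{rss} and with totally unimodular constraints \citep{dgt13}; see also \citet{megiddo} for ratio objectives in general. Under the nested logit model, \citet{gt} treat cardinality constraints within nests and \citet{ft} treat a cardinality constraint across nests. Under the Markov chain model, a cardinality constraint already makes the problem NP-hard \citep{dgsy}.

Convexity along the edges of a polytope is a familiar source of integral optima, for example in pipage rounding \citep{as}. Our algorithms use the vertex enumeration method of \citet{or}, and our derivative calculations use the change of variables of \citet{cc}. Hardness proofs that tune a concave revenue curve to peak at a prescribed subset sum are standard in this literature; see, for instance, \citet{dgt14}. Our contribution on that side is to extract such a curve from every edge that violates the condition.

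\subsection{Paper outline and proof strategy}
Section~\ref{sec:model} defines the constrained problems and the types of edges. Section~\ref{sec:exact} proves the classification. For sufficiency, we show that at an optimum the revenue would be strictly convex along any harmless edge direction in which one could move both ways. For necessity, we give the constrained products very small utilities and add one large unconstrained product. A suitable choice of its level and utility makes the revenue strictly concave along the offending edge. Section~\ref{sec:complexity} turns these two arguments into algorithms and hardness results. Section~\ref{sec:gap} bounds the gain from refinement, and Section~\ref{sec:conclusion} concludes.

\section{Constrained Assortment Optimization under the PALM}\label{sec:model}

This section sets up the traditional and refined problems under a constraint and introduces the vocabulary of the main theorem. We write $\one_S$ for the incidence vector of a set $S$, and $w(S)=\sum_{g\in S}w_g$. The symbol $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise.

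\subsection{Traditional assortment optimization under a constraint}

The finite product set $X$ is divided into levels $X_1,\dots,X_k$, some of which may be empty. Product $g$ has utility $u_g>0$ and revenue $r_g\ge0$, and the outside option has utility $z>0$. (If $z=0$, offering a single feasible product of highest revenue is optimal for all the problems below.) For $y\in\R^X$, put
\[
 x_\ell=\sum_{g\in X_\ell}u_gy_g,\qquad
 A_\ell=\sum_{g\in X_\ell}u_gr_gy_g,\qquad
 D=z+\sum_{\ell=1}^kx_\ell .
\]
We call $(x,A)\in\R^{2k}$ the \emph{profile} of $y$. It is a linear function of $y$. For $y\in[0,1]^X$, the expected revenue when each product $g$ is offered with utility $u_gy_g$ is
\begin{equation}\label{eq:rev}
 \Rev(y)=\sum_{\ell=1}^k\frac{A_\ell}{D}\prod_{h<\ell}\Bigl(1-\frac{x_h}{D}\Bigr).
\end{equation}
Indeed, a PALM consumer goes through the levels in order and, on reaching level $\ell$, buys $g\in X_\ell$ with probability $u_gy_g/D$. We identify an assortment $S$ with $\one_S$.

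\begin{definition}[Constraint]
A \emph{constraint} is a nonempty family $\cF$ of subsets of a finite set $Y$, closed under taking subsets, together with a division of $Y$ into levels $Y_1,\dots,Y_k$. An \emph{instance subject to $\cF$} is a PALM instance with $Y_\ell\subseteq X_\ell$ for all $\ell$. An assortment $S\subseteq X$ is \emph{feasible} if $S\cap Y\in\cF$.
\end{definition}

Thus the catalogue may contain products that the constraint does not mention. Our negative results for a fixed constraint use one such product. The traditional problem is to find a feasible assortment of maximum revenue, and we denote that revenue by $\OPT$.

\subsection{Refined assortment optimization under a constraint}

Let $P_\cF=\conv\{\one_S:S\in\cF\}$, and let $P=P_\cF\times[0,1]^{X\setminus Y}$ be the convex hull of the feasible assortments. The \emph{refined problem} is
\[
 \REF=\max_{y\in P}\Rev(y).
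\]
For example, if at most $C$ products can be displayed, then $P=\{y\in[0,1]^X:\sum_gy_g\le C\}$, so a product offered at a fraction of its utility uses the same fraction of a slot. Since $\cF$ is closed under subsets, lowering a coordinate of a point of $P$ towards zero keeps the point in $P$.

\begin{definition}[Exactness]
A constraint $\cF$ is \emph{exact} if $\REF=\OPT$ in every instance subject to $\cF$. An instance is \emph{moderate} if every feasible assortment has $x_\ell\le z$ for all $1<\ell<k$. A constraint is \emph{exact on moderate instances} if $\REF=\OPT$ in every moderate instance subject to it.
\end{definition}

Every instance with $k\le2$ is moderate. In this language, the known result is the following.

\begin{theorem}[\citealp{bst}]
For every $k$, the constraint $\cF=2^Y$ is exact.
\end{theorem}

A very small constraint can destroy exactness.

\begin{example}\label{ex:shelf}
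A shelf holds either product $1$ or any subset of $\{2,3\}$, so $P$ is given by $y\ge0$, $y_1+y_2\le1$ and $y_1+y_3\le1$. Let $X_1=\{1,2\}$, $X_2=\{3\}$, $z=1$, $u=(\varepsilon,1,\varepsilon)$ and $r=(1/\varepsilon,3/2,1/\varepsilon)$. As $\varepsilon\downarrow0$, the revenues of $\{1\}$, $\{2\}$, $\{3\}$ and $\{2,3\}$ tend to $1$, $3/4$, $1$ and $1$. The revenue of $y=(2/3,1/3,1/3)$ tends to $\frac78+\frac34\cdot\frac14=\frac{17}{16}$.
\end{example}

\subsection{Edges of a constraint}

We call $\{S,T\}$ an \emph{edge} of $\cF$ if the segment between $\one_S$ and $\one_T$ is an edge of $P_\cF$.

\begin{definition}[Internal edges and exchanges]
An edge $\{S,T\}$ is \emph{internal} if $S\triangle T$ lies in a single level. It is an \emph{exchange} between levels $i\ne j$ if $T\setminus S$ is a nonempty subset of level $i$ and $S\setminus T$ is a nonempty subset of level $j$. An exchange is \emph{short} if $|i-j|=1$ and \emph{long} otherwise.
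\end{definition}

An exchange may involve any number of products. We use the same terms for edges of $P$. Each of these is either a translate of an edge of $P_\cF$, or changes one unconstrained product and is therefore internal. In Example~\ref{ex:shelf}, the weights $(2,1,1)$ expose the edge $\{\{1\},\{2,3\}\}$, which is neither internal nor an exchange.

\section{Exactness of the Refined Problem}\label{sec:exact}

Our main theorem says that the edge types decide exactness.

\begin{theorem}[Classification of exact constraints]\label{thm:main}
Let $k\ge1$ and let $\cF$ be a constraint.
\begin{enumerate}
\item[(a)] $\cF$ is exact if and only if each of its edges is internal or a short exchange.
\item[(b)] $\cF$ is exact on moderate instances if and only if each of its edges is internal or an exchange.
\item[(c)] If $\cF$ has a long exchange, then for every $\delta>0$ there is an instance subject to $\cF$ with $u(X)\le(1+\delta)z$ and $\REF>\OPT$.
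\end{enumerate}
\end{theorem}

Part (c) shows that the bound in the definition of a moderate instance cannot be relaxed by any constant factor. We prove sufficiency in Subsection~\ref{ss:suff} and construct the instances needed for necessity in Subsection~\ref{ss:nec}. Subsection~\ref{ss:proof} combines the two and specializes the theorem to matroids.

\subsection{Curvature along internal edges and exchanges}\label{ss:suff}

Fix $y\in P$ and write
\[
 q_\ell=\frac{x_\ell}{D},\qquad q_0=\frac zD=1-\sum_{\ell=1}^kq_\ell>0,\qquad
 a_\ell=\frac{A_\ell}{D},\qquad c_\ell=\prod_{h<\ell}(1-q_h)>0 .
\]
Sums and products over levels never include the index $0$. Level $\ell$ is \emph{active} if $q_\ell>0$. Let $V_{k+1}=0$ and $V_\ell=a_\ell+(1-q_\ell)V_{\ell+1}$, so that $\Rev(y)=V_1$. Define the margins of a product $g\in X_\ell$ and of a level $\ell$, and the total margin, by
\begin{equation}\label{eq:margins}
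 M_g=c_\ell(r_g-V_{\ell+1}),\qquad
 m_\ell=\sum_{g\in X_\ell}\frac{u_gy_g}{D}M_g=c_\ell(a_\ell-q_\ell V_{\ell+1}),\qquad
 \lambda=\sum_{\ell}m_\ell .
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $v\in\R^X$ have profile $(\xi,\alpha)$, and put
\[
 s=\sum_\ell\xi_\ell,\qquad d_\ell=\xi_\ell-sq_\ell,\qquad
 \sigma_\ell=\sum_{h<\ell}\frac{d_h}{1-q_h},\qquad
 \psi_\ell=\sum_{g\in X_\ell}u_gv_gM_g .
\]
For $\tau$ near $0$ we have $\Rev(y+\tau v)=f\bigl(\tau/(D+\tau s)\bigr)$, where $f$ is a polynomial with
\begin{align}
 f'(0)&=\sum_\ell(\psi_\ell-sm_\ell)=\sum_{g\in X}u_gv_g(M_g-\lambda),\label{eq:f1}\\
 \tfrac12f''(0)&=\sum_\ell\sigma_\ell(sm_\ell-\psi_\ell).\label{eq:f2}
\end{align}
\end{lemma}

\begin{proof}
Put $e_\ell=\alpha_\ell-sa_\ell$ and $t=\tau/(D+\tau s)$. Then
\[
 \frac{x_\ell+\tau\xi_\ell}{D+\tau s}=q_\ell+td_\ell,\qquad
 \frac{A_\ell+\tau\alpha_\ell}{D+\tau s}=a_\ell+te_\ell .
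\]
So we may take $f(t)=G(q+td,a+te)$, where $G(q,a)=\sum_\ell a_\ell\prod_{h<\ell}(1-q_h)$. The function $G$ is affine in each pair $(q_\ell,a_\ell)$, and its derivative in that pair along $(d_\ell,e_\ell)$ is
\[
 c_\ell(e_\ell-d_\ell V_{\ell+1})=\psi_\ell-sm_\ell .
\]
Summing gives \eqref{eq:f1}. With $d$ and $e$ held fixed, the left-hand side depends on an earlier pair $(q_h,a_h)$ only through the factor $1-q_h$ of $c_\ell$. The mixed derivative for $h<\ell$ is therefore $(sm_\ell-\psi_\ell)d_h/(1-q_h)$. Summing over $h<\ell$ gives \eqref{eq:f2}.
\end{proof}

A constraint may prevent us from raising a coordinate, but never from lowering one. This is enough for the first-order information we need.

\begin{lemma}\label{lem:first}
Let $y$ be a refined optimum with $\Rev(y)>0$. Then $M_g\ge\lambda>0$ whenever $y_g>0$. Moreover, for every $\beta\in\R^k$,
\begin{equation}\label{eq:minbound}
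 \sum_\ell\beta_\ell m_\ell\ \ge\ \lambda\Bigl(\sum_\ell q_\ell\beta_\ell+q_0\min_\ell\beta_\ell\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
If $y_g>0$, then $-\one_{\{g\}}$ is a feasible direction, so \eqref{eq:f1} gives $M_g\ge\lambda$. By \eqref{eq:margins}, the numbers $m_\ell-q_\ell\lambda$ are then nonnegative, and their sum is $q_0\lambda$. This proves \eqref{eq:minbound} and $\lambda\ge0$. If $\lambda=0$, then every $m_\ell=c_\ell(V_\ell-V_{\ell+1})$ vanishes. This gives $V_1=V_{k+1}=0$, contrary to assumption.
\end{proof}

\begin{lemma}\label{lem:curv}
Let $y$ be a refined optimum with $\Rev(y)>0$ and at least two active levels. Let $\{S,T\}$ be an edge of $P$ such that $v=\one_T-\one_S$ has nonzero profile. Suppose that the edge is internal, or is an exchange between levels $i$ and $j$ with
\begin{equation}\label{eq:between}
 \sum_{\min(i,j)<h<\max(i,j)}\frac{q_h}{1-q_h}\le1 .
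\end{equation}
Then there is no $\tau>0$ for which both $y+\tau v$ and $y-\tau v$ belong to $P$.
\end{lemma}

\begin{proof}
Suppose there is such a $\tau$. Then $y_g>0$ for all $g\in S\triangle T$, and the polynomial of Lemma~\ref{lem:deriv} has $f'(0)=0$ and $f''(0)\le0$. Interchanging $S$ and $T$ if necessary, assume $s\ge0$.

If the edge is internal, let $i$ be its level and put $b=0$. In this case $s>0$, because $s=0$ would give $\xi=0$ and $f'(0)=c_i\alpha_i\ne0$. Terms involving $j$ below are then to be omitted. If the edge is an exchange, let $i$ be the level of $T\setminus S$, let $j$ be the level of $S\setminus T$, and put $b=u(S\setminus T)>0$. In this case Lemma~\ref{lem:first} gives $-\psi_j\ge b\lambda>0$.

In both cases $\xi_i=s+b$, and so
\begin{equation}\label{eq:d}
 \gamma:=\frac{d_i}{1-q_i}=s+\frac{b}{1-q_i}\ge s+b,\qquad
 d_h=-sq_h-b\,[h=j]\le0\quad(h\ne i).
\end{equation}
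Put $\beta_\ell=\sigma_\ell-\sigma_i$, that is,
\begin{equation}\label{eq:beta}
 \beta_\ell=\sum_{\ell\le h<i}\frac{|d_h|}{1-q_h}\quad(\ell\le i),\qquad
 \beta_\ell=\gamma-\sum_{i<h<\ell}\frac{|d_h|}{1-q_h}\quad(\ell>i).
\end{equation}
Since $f'(0)=0$, we may replace $\sigma_\ell$ by $\beta_\ell$ in \eqref{eq:f2}. We have $\beta_i=0$, and $\psi_\ell=0$ for $\ell\ne i,j$. Hence \eqref{eq:minbound} yields
\begin{equation}\label{eq:split}
 \tfrac12f''(0)\ \ge\ -\psi_j\beta_j+s\lambda B,\qquad\text{where }
 B=\sum_\ell q_\ell\beta_\ell+q_0\min_\ell\beta_\ell .
\end{equation}

We first show that $\beta_j\ge b$ for an exchange. If $j<i$, then $\beta_j\ge|d_j|\ge b$. If $j>i$, then \eqref{eq:between} and \eqref{eq:d} give
\[
 \beta_j=\gamma-s\sum_{i<h<j}\frac{q_h}{1-q_h}\ge b .
\]
So the first term in \eqref{eq:split} is positive for an exchange. To contradict $f''(0)\le0$, it remains to show that $B\ge0$, with strict inequality for an internal edge.

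Suppose that $\min_\ell\beta_\ell=0$. Then clearly $B\ge0$. For an internal edge, an active level $\ell<i$ has $\beta_\ell\ge sq_\ell>0$, and the first active level $\ell>i$ has $\beta_\ell=\gamma>0$. One of these levels exists, so $B>0$.

Suppose instead that $\min_\ell\beta_\ell<0$. By \eqref{eq:beta}, we have $i<k$ and the minimum is $\beta_k$. Let $\pi_h=q_0+\sum_{\ell>h}q_\ell\in(0,1]$. For $h>i$ we have $\pi_h\le\pi_i-q_h\le\pi_i(1-q_h)$. Dropping the nonnegative terms with $\ell<i$ and changing the order of summation, we obtain
\[
 B\ \ge\ \gamma\pi_i-\sum_{i<h<k}|d_h|\frac{\pi_h}{1-q_h}
 \ \ge\ \pi_i\Bigl(\gamma-\sum_{h\ne i}|d_h|\Bigr)\ \ge\ \pi_i\,s\,q_0 .
\]
The last step uses $\gamma\ge s+b$ and $\sum_{h\ne i}|d_h|\le s(1-q_0)+b$. Thus $B\ge0$, and $B>0$ when $s>0$. This completes the proof.
\end{proof}

Let $Q\subseteq\R^{2k}$ be the polytope formed by the profiles of the points of $P$. The next statement is stronger than exactness, and it is the form that our algorithms need.

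\begin{proposition}\label{prop:vertex}
Suppose that every edge of $\cF$ is internal or an exchange. Suppose also that all the exchanges are short or that the instance is moderate. Then $\REF$ is attained by a feasible assortment whose profile is a vertex of $Q$.
\end{proposition}

\begin{proof}
Revenue depends only on the profile, and every vertex of $Q$ is the profile of a feasible assortment. So it suffices to find an optimal vertex of $Q$. Let $y$ be a refined optimum. If $\Rev(y)=0$, the vertex $0$ is optimal. If $y$ has a single active level $i$, then its profile lies in the face of $Q$ on which $x_\ell=0$ for all $\ell\ne i$. On this face the revenue is the ratio of affine functions $A_i/(z+x_i)$, which attains its maximum at a vertex.

Now let $\Rev(y)>0$ with at least two levels active. Suppose that the profile of $y$ lies in the relative interior of a face $Q'$ of positive dimension. The points of $P$ with profile in $Q'$ form a face $P'$. A linear map sends the relative interior of a polytope onto the relative interior of its image. We may therefore assume, without changing the profile, that $y$ is in the relative interior of $P'$. The graph of $P'$ is connected and the profile is not constant on $P'$. Hence some edge $\{S,T\}$ of $P'$ has a direction $v=\one_T-\one_S$ with nonzero profile, and $y\pm\tau v\in P'$ for small $\tau>0$.

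This edge is internal or an exchange. For a short exchange, the sum in \eqref{eq:between} is empty. In a moderate instance, $x_h\le z$ holds throughout $P$ for $1<h<k$. Then $q_h/(1-q_h)=x_h/(D-x_h)\le x_h/(D-z)$, and these bounds sum to at most one. In every case we contradict Lemma~\ref{lem:curv}, so the profile of $y$ is a vertex.
\end{proof}

\subsection{Concavity along all other edges}\label{ss:nec}

Throughout this subsection, $\{S,T\}$ is an edge of $\cF$ that is neither internal nor a short exchange, and $v=\one_T-\one_S$. For $w\in\R^Y$ and $0\le\ell\le k$, we write
\[
 \Omega_\ell=\sum_{g\in Y_1\cup\dots\cup Y_\ell}w_gv_g .
\]
The next lemma selects the ingredients of our construction. The quantity $\Gamma$ will measure the concavity of the revenue along the edge.

\begin{lemma}\label{lem:choice}
There are a rational vector $w\in\R^Y$, a product $g^*\in S\triangle T$ in some level $h$, a level $\mu$, and a rational number $U>0$ such that:
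\begin{enumerate}
\item[(i)] $w$ is positive on $S\cup T$ and zero elsewhere, and $w(S)=w(T)>w(R)$ for every $R\in\cF\setminus\{S,T\}$ contained in $S\cup T$;
\item[(ii)] $\Gamma:=v_{g^*}\bigl(U\,\Omega_\mu\,[h\ne\mu]-\Omega_h\bigr)>0$.
\end{enumerate}
If the edge is a long exchange, then any rational $U>1$ can be used. Otherwise we can take $U<1$.
\end{lemma}

\begin{proof}
Take a linear functional that exposes the edge, and set its coordinates outside $S\cup T$ to zero. For $g\in S$, the set $S\setminus\{g\}$ belongs to $\cF$. It differs from $T$ because the edge is not internal, so $w_g>0$. The same argument applies to $g\in T$. Thus the vectors satisfying (i) form a nonempty relatively open subset of the hyperplane $w(S)=w(T)$ in $\R^{S\cup T}$.

Let $i<j$ be the first and last levels that meet $S\triangle T$. On this hyperplane $\Omega_j=0$, whereas none of $\Omega_i,\dots,\Omega_{j-1}$ vanishes identically. Choose a rational $w$ satisfying (i) for which all of $\Omega_i,\dots,\Omega_{j-1}$ are nonzero. Interchanging $S$ and $T$ changes the signs of $v$ and $\Omega$ but leaves $\Gamma$ unchanged, so we may assume $\Omega_i>0$.

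If the edge is a long exchange, then $T\setminus S\subseteq Y_i$ and $\Omega_{i+1}=\Omega_i$. Taking $g^*\in T\setminus S$ and $\mu=i+1$ gives $\Gamma=(U-1)\Omega_i$.

Now suppose the edge is not an exchange. We use $U=1/2$ except in the last case below.
\begin{itemize}
\item If some $g^*\in Y_i$ has $v_{g^*}=-1$, then $\mu=i$ gives $\Gamma=\Omega_i$.
\item If some $g^*\in Y_j$ has $v_{g^*}=1$, then $\mu=i$ gives $\Gamma=U\Omega_i$.
\end{itemize}
Otherwise $v\ge0$ on $Y_i$ and $v\le0$ on $Y_j$. As the edge is not an exchange, some level strictly between $i$ and $j$ meets $S\triangle T$. Let $\mu$ be the first such level.
\begin{itemize}
\item If $\Omega_\mu<0$, then any $g^*\in Y_j$ with $v_{g^*}=-1$ gives $\Gamma=-U\Omega_\mu$.
\item If $\Omega_\mu>0$ and some $g^*\in Y_\mu$ has $v_{g^*}=-1$, then $\Gamma=\Omega_\mu$.
\item In the remaining case $v\ge0$ on $Y_\mu$, so $\Omega_\mu>\Omega_i>0$. Any $g^*\in Y_i$ with $v_{g^*}=1$ gives $\Gamma=U\Omega_\mu-\Omega_i$, and we take a rational $U\in(\Omega_i/\Omega_\mu,1)$.
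\end{itemize}
In each case $\Gamma>0$.
\end{proof}

Fix these data and name $S$ and $T$ so that $g^*\in T\setminus S$. Let $p_1,\dots,p_n$ be positive integers with sum $N$, and let $K\in\{0,\dots,N\}$. We build an instance in which $\cF$ is imposed on each of $n$ disjoint copies of $Y$. The $\nu$th copy of $g$ is denoted by $(g,\nu)$ and has the same level as $g$. Let $\varepsilon=\varepsilon_0/N^3$, where $\varepsilon_0\in(0,1]$ is a small rational constant. Below, the constants in $O(\cdot)$ depend only on $k$, $\cF$ and the data of Lemma~\ref{lem:choice}.

\paragraph{Utilities.}
Set $z=1$. Give $(g^*,\nu)$ utility $\varepsilon p_\nu$, and give every other $(g,\nu)$ utility $\varepsilon^2$. Add one unconstrained product, the \emph{anchor}, to level $\mu$ with utility $U$. Then
\begin{equation}\label{eq:total}
 u(X)=U+O(\varepsilon_0).
\end{equation}
Write \eqref{eq:rev} as $\Rev=\sum_\ell A_\ell\kappa_\ell(x)$, where $\kappa_\ell(x)=D^{-\ell}\prod_{\ell'<\ell}(D-x_{\ell'})$. Let $x^0$ be the vector of level totals when only the anchor is offered, and put $\kappa_\ell^0=\kappa_\ell(x^0)\ge(1+U)^{-2}$. At $x^0$ we have $D=1+U$, $D-x_\mu=1$, and $D-x_{\ell'}=D$ for $\ell'\ne\mu$. As $D-x_h$ does not depend on $x_h$, we find
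\begin{equation}\label{eq:theta}
 \frac{\partial\log\kappa_\ell}{\partial x_h}(x^0)=-\frac{\theta_\ell}{1+U},\qquad
 \theta_\ell=1+[\ell>h]-U\,[\ell>\mu]\,[h\ne\mu].
\end{equation}

\paragraph{Revenues.}
Put $W_0=(1+U)^2N(w(Y)+1)$, and for $y\in P$ define
\[
 t(y)=\sum_\nu p_\nu y_{(g^*,\nu)},\qquad
 W_\ell(y)=W_0\,[\ell=\mu]+\sum_\nu\sum_{g\in Y_\ell}p_\nu w_gy_{(g,\nu)}\qquad(1\le\ell\le k).
\]
Let $y^S$ be the assortment that consists of the anchor and all $n$ copies of $S$, and put
\[
 W^*=\sum_\ell W_\ell(y^S)=W_0+Nw(S),\qquad
 \Lambda=\sum_\ell\theta_\ell W_\ell(y^S),\qquad
 \eta=\frac{\Lambda+2\Gamma K}{1+U}.
\]
Each of these is $O(N)$, so $\varepsilon|\eta|\le\min\{1,w_{g^*}\}$ when $\varepsilon_0$ is small. Give the anchor revenue $W_0/(U\kappa^0_\mu)$, and define the other revenues by
\[
 u_{(g,\nu)}\,r_{(g,\nu)}\,\kappa^0_\ell=p_\nu\bigl(w_g+\varepsilon\eta\,[g=g^*]\bigr)\qquad(g\in Y_\ell).
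\]
The revenues are nonnegative, and all the data are rational numbers computable in polynomial time from $p_1,\dots,p_n$ and $K$.

Call a feasible assortment \emph{standard} if it contains the anchor and, in every copy, its intersection with $S\cup T$ is $S$ or $T$. The values of $t$ on standard assortments are exactly the subset sums of $p_1,\dots,p_n$.

\begin{lemma}\label{lem:parabola}
Let $\zeta=\varepsilon\Gamma/(1+U)$. For all sufficiently small $\varepsilon_0$, independently of $p_1,\dots,p_n$ and $K$, every optimal assortment is standard, and every $y$ in the convex hull of the standard assortments satisfies
\begin{equation}\label{eq:parabola}
 \Bigl|\Rev(y)-W^*-\zeta\bigl(K^2-(t(y)-K)^2\bigr)\Bigr|\le\frac\zeta3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y\in P$ offer the anchor in full, and write $t=t(y)$. Its level totals are $x_\ell=x_\ell^0+\varepsilon t\,[\ell=h]+O(\varepsilon^2N)$. By \eqref{eq:theta} and Taylor's theorem,
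\[
 \frac{\kappa_\ell(x)}{\kappa^0_\ell}=1-\frac{\varepsilon t\,\theta_\ell}{1+U}+O(\varepsilon^2N^2).
\]
Since $A_\ell\kappa_\ell^0=W_\ell(y)+\varepsilon\eta t\,[\ell=h]$, it follows that
\begin{equation}\label{eq:expand}
 \Rev(y)=\sum_\ell W_\ell(y)+\varepsilon\eta t-\frac{\varepsilon t}{1+U}\sum_\ell\theta_\ell W_\ell(y)+O(\varepsilon^2N^3).
\end{equation}

On standard assortments, and hence on their convex hull, $W_\ell(y)=W_\ell(y^S)+t(\Omega_\ell-\Omega_{\ell-1})$. Using $\Omega_0=\Omega_k=0$ and $v_{g^*}=1$, we get
\[
 \sum_\ell W_\ell(y)=W^*,\qquad
 \sum_\ell\theta_\ell W_\ell(y)=\Lambda+t\bigl(U\Omega_\mu[h\ne\mu]-\Omega_h\bigr)=\Lambda+\Gamma t .
\]
By the choice of $\eta$, \eqref{eq:expand} becomes $\Rev(y)=W^*+\zeta(2Kt-t^2)+O(\varepsilon_0\varepsilon)$. This proves \eqref{eq:parabola} for small $\varepsilon_0$. In particular, $\Rev(y^S)\ge W^*-O(\varepsilon_0)$.

Let $\Delta>0$ be the least of the differences $w(S)-w(R)$ in Lemma~\ref{lem:choice}(i). A nonstandard feasible assortment that contains the anchor has $\sum_\ell W_\ell\le W^*-\Delta$. By \eqref{eq:expand}, its revenue is at most $W^*-\Delta+O(\varepsilon_0)$. Since $\kappa_\ell\le1$, an assortment without the anchor has revenue at most
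\[
 \sum_\ell A_\ell\le(1+U)^2N(w(Y)+1)=W_0\le W^*-w(S).
\]
For small $\varepsilon_0$, both kinds of assortment earn less than $y^S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions in (a) and (b) are sufficient by Proposition~\ref{prop:vertex}.

Suppose that $\cF$ has an edge $\{S,T\}$ that is neither internal nor a short exchange. Apply the construction above with $n=1$, $p_1=2$ and $K=1$, which gives an instance subject to $\cF$. Standard assortments have $t\in\{0,2\}$, so Lemma~\ref{lem:parabola} gives $\OPT\le W^*+\zeta/3$. The anchor together with $\frac12(\one_S+\one_T)$ has $t=1$, so $\REF\ge W^*+2\zeta/3$. This proves necessity in (a).

If the edge is not an exchange, take $U<1$. By \eqref{eq:total}, $u(X)\le z$ for small $\varepsilon_0$, so the instance is moderate. This proves necessity in (b). If the edge is a long exchange, then taking $1<U<1+\delta$ and $\varepsilon_0$ small proves (c).
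\end{proof}

The threshold in part (c) has a behavioral meaning. For $\ell=h>\mu$, formula \eqref{eq:theta} gives $\theta_\ell=1-U$. So, once the anchor outweighs the outside option, adding a sufficiently small product to a later level raises the sales of the other small products in that level. Long exchanges start to fail at the point where this attraction effect appears.

We now apply the theorem to matroids, viewed as families of independent sets. We use the following standard fact \citep[Theorem~40.6]{schrijver}: every edge $\{S,T\}$ of a matroid has $|S\triangle T|=1$, or has $|S\setminus T|=|T\setminus S|=1$ with $S\cup T$ dependent.

\begin{corollary}[Matroids]\label{cor:matroid}
\leavevmode
\begin{enumerate}
\item[(a)] A nonempty family closed under subsets is a matroid if and only if it is exact for every division of its ground set into two levels.
\item[(b)] For any $k$, a matroid constraint is exact on moderate instances. It is exact if and only if, within each circuit, the levels of any two products differ by at most one.
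\end{enumerate}
\end{corollary}

\begin{proof}
Every edge of a matroid is internal or an exchange of one product $g$ for one product $g'$. In the latter case $S\cup T$ contains a circuit, which must contain both $g$ and $g'$. Conversely, let a circuit $Z$ contain $g\ne g'$. The independent sets between $Z\setminus\{g,g'\}$ and $Z$ span a triangular face, so $\{Z\setminus\{g\},Z\setminus\{g'\}\}$ is an edge. Theorem~\ref{thm:main} now gives (b) and the forward implication in (a).

If $\cF$ is not a matroid, then some $Z\subseteq Y$ has a maximal feasible subset $S$ that is not of maximum cardinality. Cardinality is a linear function, so on the face of $P_\cF$ spanned by the feasible subsets of $Z$, the vertex $S$ has a neighbor $T$ with $|T|>|S|$. By maximality $S\not\subseteq T$, and hence $|T\setminus S|\ge2$. Place two elements of $T\setminus S$ in different levels. The edge $\{S,T\}$ is then neither internal nor an exchange, so the constraint is not exact.
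\end{proof}

For a given division into levels, an exact constraint need not be a matroid. For instance, the constraint of Example~\ref{ex:shelf} becomes exact when product $2$ is moved to the second level.

\section{Complexity of the Constrained Problem}\label{sec:complexity}

Proposition~\ref{prop:vertex} reduces the search for an optimum to the vertices of a polytope of dimension at most $2k$. These can be listed by the following result, which is contained in Algorithm~2.5 and the proof of Theorem~2.6 of \citet{or}. All input data in this section are rational.

\begin{theorem}[\citealp{or}]\label{thm:or}
Fix $d$. Suppose we are given a linear optimization oracle for a nonempty family of subsets of $X$, a list of vectors containing a direction of every edge of its polytope, and a linear map $\R^X\to\R^d$. Then, in polynomial oracle time, one can compute a list of members of the family whose images include every vertex of the image of the polytope.
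\end{theorem}

Whenever Proposition~\ref{prop:vertex} applies and such an oracle and list are available, we obtain an optimal assortment by applying Theorem~\ref{thm:or} to the profile map and comparing revenues.

\subsection{A dichotomy for repeated constraints}

For a constraint $\cF$, let $\textsc{Assort}(\cF)$ be the following problem. The input is a PALM instance that contains any number of disjoint copies of $Y$, with the levels of $Y$, and possibly other products. The task is to find an assortment of maximum revenue that satisfies $\cF$ in every copy. This describes a retailer who applies the same rule to many shelves or brands.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $k$ and a constraint $\cF$. If $\cF$ is exact, then $\textsc{Assort}(\cF)$ can be solved in polynomial time, and otherwise it is NP-hard. Restricted to moderate instances, the problem can be solved in polynomial time if $\cF$ is exact on moderate instances, and otherwise it is NP-hard.
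\end{theorem}

\begin{proof}
The feasible polytope is a product of copies of $P_\cF$ and of unit intervals. Each of its edges is a translate of an edge of one factor, so there are $O(|X|)$ edge directions. Linear optimization can be done one factor at a time. The positive statements therefore follow from Theorem~\ref{thm:main}, Proposition~\ref{prop:vertex} and Theorem~\ref{thm:or}.

If $\cF$ is not exact, then it has an edge to which Subsection~\ref{ss:nec} applies. Given an instance $(p_1,\dots,p_n;K)$ of the NP-complete \textsc{Subset Sum} problem, carry out that construction. By Lemma~\ref{lem:parabola}, a standard assortment with $t=K$ earns at least $W^*+\zeta K^2-\zeta/3$, and one with $t\ne K$ earns at most $W^*+\zeta K^2-2\zeta/3$. Every optimal assortment is standard, so it has $t=K$ if and only if $K$ is a subset sum. If $\cF$ is not exact on moderate instances, then we can use an edge that is not an exchange. In that case $U<1$, and by \eqref{eq:total} the constructed instances are moderate.
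\end{proof}

\subsection{Matroid and cardinality constraints}

The same tools apply to constraints that are part of the input. Matroids are given by independence oracles.

\begin{theorem}\label{thm:matroidalg}
Fix $k$.
\begin{enumerate}
\item[(a)] The matroid-constrained problem can be solved in polynomial time if $k\le2$, or if the instance is moderate, or if the levels within each circuit differ by at most one.
\item[(b)] For $k\ge3$ and every fixed $\delta>0$, it is NP-hard even for partition matroids and instances with $u(X)\le(1+\delta)z$.
\item[(c)] For $k\ge2$, the problem is NP-hard under totally unimodular packing constraints, even for instances with $u(X)\le z$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), the hypotheses of Proposition~\ref{prop:vertex} hold by the proof of Corollary~\ref{cor:matroid}. The vectors $\one_{\{g\}}$ and $\one_{\{g\}}-\one_{\{g'\}}$ contain all edge directions, and the greedy algorithm solves linear optimization. So Theorem~\ref{thm:or} applies.

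For (b), use the reduction of Theorem~\ref{thm:dichotomy} with $\cF=\{\emptyset,\{g\},\{g'\}\}$, where $g$ is in level $1$ and $g'$ is in level $3$, and with $1<U<1+\delta$. For (c), use it with the constraint of Example~\ref{ex:shelf}. Disjoint copies of this constraint describe the matchings of a union of three-edge paths, and the incidence matrix of a bipartite graph is totally unimodular.
\end{proof}

By Corollary~\ref{cor:matroid}, a cardinality constraint need not be exact when $k\ge3$. However, it is a union of polynomially many exact constraints. This gives an algorithm and a replacement for revenue ordering by level, and so answers the question of \citet{bst} for cardinality constraints.

\begin{theorem}\label{thm:card}
Under the constraint $|S|\le C$, there are an optimal assortment and numbers $\tau_1,\dots,\tau_k$ such that, in each level $\ell$, every offered product has a score $u_g(r_g-\tau_\ell)$ at least as large as that of every omitted product. For fixed $k$, an optimal assortment can be found in polynomial time.
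\end{theorem}

\begin{proof}
We may assume that $C\le|X|$ is an integer. The feasible family is the union of the families
\[
 \{S:\ |S\cap X_\ell|\le C_\ell\text{ for all }\ell\}
\]
over the at most $(C+1)^{k-1}$ nonnegative integer vectors with $\sum_\ell C_\ell=C$. Each of these families is a matroid whose circuits lie in single levels. So Theorem~\ref{thm:matroidalg}(a) gives the algorithm.

An optimal assortment lies in one of these families. By exactness, it also maximizes $\Rev$ over the polytope of that family. By \eqref{eq:f1}, it then maximizes over that polytope the linear function with coefficients
\[
 u_g(M_g-\lambda)=c_\ell\,u_g(r_g-\tau_\ell)\quad(g\in X_\ell),\qquad\text{where }\tau_\ell=V_{\ell+1}+\lambda/c_\ell .
\]
Swapping two products of the same level preserves feasibility, and the claim about scores follows.
\end{proof}

The number of levels must be fixed in these algorithms, unless $\mathrm{P}=\mathrm{NP}$.

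\begin{proposition}\label{prop:manylevels}
If $k$ is part of the input, then the assortment problem is NP-hard even without constraints and with one product per level.
\end{proposition}

\begin{proof}
Let $(p_1,\dots,p_n;K)$ be a \textsc{Subset Sum} instance with $0\le K\le N=\sum_\nu p_\nu$, and put $\varepsilon=\varepsilon_0/N^3$ and $z=1$. Level $1$ contains product $0$, with utility $\varepsilon^3$ and revenue $\varepsilon^{-3}$. Level $\nu+1$ contains product $\nu$, with utility $\varepsilon p_\nu$ and revenue $1+\varepsilon(K-p_\nu/2)$. An assortment without product $0$ earns $O(\varepsilon N)$. For $I\subseteq\{1,\dots,n\}$ with $t=\sum_{\nu\in I}p_\nu$, the assortment $\{0\}\cup I$ has $D=1+\varepsilon t+\varepsilon^3$ and
\begin{align*}
 D\cdot\Rev&=1+\sum_{\nu\in I}\varepsilon p_\nu\Bigl(1+\varepsilon K-\frac{\varepsilon p_\nu}{2}-\varepsilon\sum_{\nu'\in I,\ \nu'<\nu}p_{\nu'}\Bigr)+O(\varepsilon^3N^3)\\
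 &=1+\varepsilon t+\varepsilon^2\Bigl(Kt-\frac{t^2}2\Bigr)+O(\varepsilon^3N^3),
\end{align*}
with absolute implied constants. Hence $\Rev=1+\frac12\varepsilon^2\bigl(K^2-(t-K)^2\bigr)+O(\varepsilon_0\varepsilon^2)$. For a small constant $\varepsilon_0$, an optimal assortment has $t=K$ if and only if $K$ is a subset sum.
\end{proof}

\section{The Gain from Refinement}\label{sec:gap}

When a constraint is not exact, it is natural to ask how much refinement can earn. With two levels, Example~\ref{ex:shelf} is the worst case.

\begin{theorem}\label{thm:gap}
For $k=2$, every instance subject to any constraint satisfies $\REF\le\frac{17}{16}\OPT$, and the constant cannot be improved. For every $k$, we have $\REF\le\frac{e}{e-1}\OPT$.
\end{theorem}

\begin{proof}
Let $k=2$, and write $y\in P$ as a convex combination $\sum_S\omega_S\one_S$ of feasible assortments. Draw $S$ with probability $\omega_SD(S)/D(y)$. The values of $a_1$, $a_2$ and $c_2=1-q_1$ at $y$ are then the expectations of their values at $S$. At each feasible $S$ we have
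\[
 a_1+c_2a_2=\Rev(S)\le\OPT,\qquad \frac{a_2}{c_2}=\frac{A_2}{z+x_2}=\Rev(S\cap X_2)\le\OPT .
\]
Write $\bar c=\mathbb{E}\,c_2=1-\rho^2$ with $\rho\in[0,1]$. Then
\[
 \Rev(y)=\mathbb{E}(a_1+c_2a_2)+\mathbb{E}\bigl(a_2(\bar c-c_2)\bigr)
 \le\OPT\cdot\Bigl(1+\mathbb{E}\bigl(c_2(\bar c-c_2)^+\bigr)\Bigr).
\]
The identity $(1-\rho)^2(1-c_2)-c_2(\bar c-c_2)=(c_2-1+\rho)^2$ shows that $c_2(\bar c-c_2)^+\le(1-\rho)^2(1-c_2)$. The last expectation is therefore at most $(1-\rho)^2\rho^2\le1/16$. Example~\ref{ex:shelf} shows that the bound is tight.

For general $k$, we have $\Rev(y)\le\sum_\ell a_\ell$, which is the MNL revenue of $y$. Its maximum $L$ over $P$ is attained at a feasible assortment $S$. Every $g\in S$ has $r_g\ge L$, since otherwise removing $g$ would increase the MNL revenue. At $S$, the numbers $a_\ell-q_\ell L$ are thus nonnegative, and their sum is $q_0L$. Let $c=\prod_\ell(1-q_\ell)\le e^{-(1-q_0)}$. Since $\sum_\ell c_\ell q_\ell=1-c$ and $c_\ell\ge c$,
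\[
 \Rev(S)=(1-c)L+\sum_\ell c_\ell(a_\ell-q_\ell L)\ge\bigl(1-c(1-q_0)\bigr)L\ge\Bigl(1-\frac1e\Bigr)L\ge\Bigl(1-\frac1e\Bigr)\REF .\qedhere
\]
\end{proof}

The last display also shows that an optimal MNL assortment is a $(1-1/e)$-approximation for the PALM under the same constraint. This applies to all the NP-hard cases of Section~\ref{sec:complexity}.

\section{Concluding remarks and future research}\label{sec:conclusion}

Under the MNL, the refined problem is exact for every constraint. Under the PALM, we have shown that exactness depends on how the edges of the constraint polytope meet the perception levels, and that for repeated constraints the same condition separates polynomial-time solvability from NP-hardness. Matroid constraints are exact and tractable with two levels. With a larger fixed number of levels they remain so as long as no interior level outweighs the outside option, and both properties can fail immediately beyond that point.

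Two questions remain. First, for $k\ge3$ we only know that the worst-case ratio $\REF/\OPT$ lies between $17/16$ and $e/(e-1)$. Second, our algorithms need a polynomial number of edge directions. Some exact constraints, such as a matching constraint within each level, have exponentially many, and the complexity of the problem when such a constraint is part of the input is not determined by our results.

\end{document}
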